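# How much data replaces inference? A fourth-power law for structured learning with smooth inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sontag, Meshi, Jaakkola and Globerson showed that enough data can replace inference in structured learning. We determine how much data this takes, in the worst case over label sets, for linear models in which inputs with a known smooth density can move every potential. Given a sufficiently close initial guess, a least-squares method attains prediction error of order $M^{-1/4}$ from $M$ clean examples, whether or not the parameters are identifiable. Exact learning attains $1/M$. With no initial guess, parameters that any procedure can estimate to a sufficiently small accuracy $\epsilon$ from $N$ examples are recovered without inference from order $\epsilon^2N^4$ examples. The constants are polynomial in the dimension and a regularity parameter. If injective one-way functions secure against circuits exist, no polynomial-time learner improves either rate.

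&nbsp;

In structured prediction the label is a combinatorial object, such as a parse or a tour, chosen by maximizing a learned score. This maximization, called inference, is often NP-hard, and standard training algorithms run it on every example. Sontag et al. [12] showed that it can be traded for data. Their pseudo-max method compares each training label only with labels that differ in one variable, and it is consistent for Ising models whose input fields have full support. They left open the convergence rate, the effect of noise, and how the risk compares with that of exact learning.

Behind these questions is one that does not depend on the method: what is the exchange rate between inference and data? We answer it for linear models over arbitrary finite label sets, under two main assumptions. Part of the input has a known smooth density, and this part can move the potentials in every direction.

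Our main tool is a set of linear equations whose coefficients are moments of the data. Near the true parameters, the square root of their residual bounds the risk under exact inference. Suppose the parameters are known to lie in a sufficiently small ball of radius $r$, and a fraction $\eta$ of the data is corrupted. Least squares then has error of order
$$\sqrt{r\,(\eta+M^{-1/2})},$$
up to an additive $2/M$ and a logarithmic factor on $\eta$. On clean data, exact learning has error of order $1/M$ [3, 5]. Without the ball, the same equations replace any estimator that reaches a small accuracy $\epsilon$ from $N$ clean examples, at the price of order $\epsilon^2N^4$ examples.

We then show that these losses are not a defect of the method. Assuming injective one-way functions, both rates are optimal among polynomial-time learners, already in constant dimension. The bound on prediction holds even if the learner may output an arbitrary scoring circuit. We also show that neither the ball nor the assumption on the potentials can be removed.

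## 1 The Envelope Method

An input consists of a *context* $\omega$, with an arbitrary distribution, and a vector $x\in\mathbb R^p$. The context determines a finite label set $\mathcal Y(\omega)$, label features $\psi(\omega,y)\in\mathbb R^m$ with $|\psi|\le1$, and a vector $u(\omega)$ of arbitrary input features. Let $z=(x,u)\in\mathbb R^d$, where $d\ge2$. A weight matrix $\theta\in\mathbb R^{m\times d}$ defines the *potentials* $\theta z$ and the prediction
$$y_\theta=\arg\max_{y\in\mathcal Y(\omega)}\ \psi(\omega,y)\cdot\theta z .$$
Examples are Markov random fields whose node and edge potentials are linear in $z$, and routing problems whose edge lengths are linear in $z$.

We write $\|\cdot\|$ for the Frobenius norm. Clean examples are labeled by a true matrix $\theta^*$ with $\|\theta^*\|=1$, and the risk is $\mathrm{err}(\theta)=\Pr(y_\theta\ne y_{\theta^*})$. As in [12], inference at test time is exact. The letters $c$ and $C$ denote positive absolute constants.

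For $K\ge1$, call the problem *$K$-regular* if the following hold.

- **(R1)** Given $\omega$, the vector $x$ has a positive $C^1$ density, and the learner can evaluate $s=\nabla_x\ln p(x\mid\omega)$. Moreover $|s|\le K(1+|z|)$ everywhere, and $\mathbb E\,e^{|z|/K}\le2$.
- **(R2)** The block $W$ of $\theta^*$ that multiplies $x$ has a right inverse $R$ with $\|R\|_{op}\le K$.
- **(R3)** Distinct labels in $\mathcal Y(\omega)$ have features at distance at least $1/K$.

A standard Gaussian $x$ with bounded $u$ satisfies (R1), and normalized indicator features satisfy (R3). Condition (R2) says that $x$ can move every potential. Together the conditions make ties a null event.

The optimal score is a Lipschitz function of $x$. By the envelope theorem its gradient can be read off the label, and its second derivatives are symmetric. Integration by parts turns these two facts into linear equations for $\theta$.

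Let $\mathcal V$ be the space of $d\times d$ matrices whose last $d-p$ rows vanish, and pad $s$ with zeros to length $d$. With $\psi$ the features of the true label, define for $\Phi\in\mathbb R^{m\times d}$ and $V\in\mathcal V$
$$\Gamma(\Phi,V)=-\mathbb E\big[\psi\cdot\Phi Vz+(\psi\cdot\Phi z)(\operatorname{tr}V+s\cdot Vz)\big].\tag{1}$$
Let $A\theta$ be the vector with entries
$$\Gamma(\theta,V)\qquad\text{and}\qquad\Gamma(\theta V,V')-\Gamma(\theta V',V),\tag{2}$$
where $V$ and $V'$ range over the standard basis of $\mathcal V$. Replacing the expectation by a sample average gives $\hat\Gamma$ and $\hat A$.

The *envelope method* minimizes $|\hat A\theta|$ over a ball or over the unit sphere. This is a least-squares or singular-vector computation of size polynomial in $M$ and $d$. It never examines a label other than the observed one.

The ingredients have precedents. The gradient and symmetry properties are classical in discrete choice [8]. Allen and Rehbeck [1] use symmetry to identify utilities, and Shi et al. [11] build a consistent estimator from the related property of cyclic monotonicity. Estimating derivatives through $s$ follows Stoker [13]. The same device differentiates perturbed optimizers [2], and integration by parts removes the partition function in score matching [7]. What we add is a bound on the risk that holds for every label set, together with a matching lower bound.

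Among other methods that avoid global inference, decomposed learning [9] enlarges the pseudo-max neighborhoods and is exact under structural conditions. The solver-free method of [14] concerns predict-then-optimize, where the potentials themselves are observed.

## 2 Convergence of the Envelope Method

For intuition, consider two labels whose features differ by $2\delta$. Replacing $\theta^*$ by $\theta^*+\Delta$ displaces the decision boundary by an amount proportional to $\delta\cdot\Delta z$. The risk is roughly the first absolute moment of this displacement. We will see that Eq. 1 measures its second moment. One square is lost in passing between the two moments, and another in estimating a mean from a sample.

Sec. 2.1 makes this precise, and Secs. 2.2 and 2.3 derive the two rates. Throughout this section the problem is $K$-regular.

### 2.1 Bounding the Risk via Curvature

For each context, smooth the maximum by
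$$h_\tau(w)=\tau\ln\sum_{y\in\mathcal Y(\omega)}e^{\psi(\omega,y)\cdot w/\tau}.$$
This function is convex, with $|\nabla h_\tau|\le1$ and $\|\nabla^2h_\tau\|_{op}\le1/\tau$. By (R3) there are at most $(2K+1)^m$ labels, so $h_\tau$ converges uniformly to the maximum as $\tau\to0$. Its gradient converges to the features of the maximizer wherever the maximizer is unique. Define
$$H_\tau(\Phi,\Phi')=\mathbb E\big[\Phi z\cdot\nabla^2h_\tau(\theta^*z)\,\Phi'z\big].$$
This is the Hessian at $\theta^*$ of a smoothed perceptron loss.

**Lemma 2.1.** *As $\tau\to0$, the forms $H_\tau$ converge to a symmetric positive semidefinite form $H$, and $\Gamma(\Phi,V)=H(\Phi,\theta^*V)$. Moreover $A\theta^*=0$.*

*Proof.* Let $g$ be a $C^1$ function such that $g$ and $\nabla g$ grow polynomially, uniformly in $\omega$. Integrating by parts in $x$ for fixed $\omega$ gives
$$\mathbb E[\nabla g\cdot Vz]=-\mathbb E\big[g\,(\operatorname{tr}V+s\cdot Vz)\big],\tag{3}$$
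and all terms are integrable by (R1).

Take $g=\nabla h_\tau(\theta^*z)\cdot\Phi z$. Then Eq. 3 says that $H_\tau(\Phi,\theta^*V)$ equals the right side of Eq. 1 with $\nabla h_\tau(\theta^*z)$ in place of $\psi$. By dominated convergence it tends to $\Gamma(\Phi,V)$. By (R2) every $m\times d$ matrix has the form $\theta^*V$, so $H_\tau$ converges. The limit inherits symmetry and positivity.

Symmetry shows that the second family in Eq. 2 vanishes at $\theta^*$. For the first family, take $g=h_\tau(\theta^*z)$ in Eq. 3 and let $\tau\to0$. $\square$

**Proposition 2.2.** *Let $L\ge1$ and $\|\theta-\theta^*\|\le1/(3dK^4L^2)$. Then*
$$\mathrm{err}(\theta)\le2e^{-L}+24K^3\sqrt{\|\theta-\theta^*\|\;|A\theta|}.$$

*Proof.* We express the change of weights as a change of input. Let $\Delta=\theta-\theta^*$, and let $B\in\mathcal V$ have $R\Delta$ as its first $p$ rows. Then $\theta^*B=\Delta$ and
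$$\|B\|\le K\|\Delta\|\le1/(3dK^3L^2).$$
For $t\in[0,1]$ put $T=I+tB$, so that $\theta^*T=\theta^*+t\Delta$. The $x$-block of $\theta=\theta^*(I+B)$ has full row rank, so $y_\theta$ is almost surely unique.

*Curvature along the path.* Put $B_1=BT^{-1}$ and $B_2=BT^{-2}$. Both lie in $\mathcal V$, with $\|B_1\|\le1$ and $\|B_2\|\le4\|B\|$. They satisfy $B_1=B_2+tBB_2$ and $B_1=B-tBB_1$. Using these two identities in turn, and then Lemma 2.1,
$$\begin{aligned}
H(\theta^*B_1,\theta^*B_1)&=H(\theta^*B_1,\theta^*B_2)+tH(\theta^*B_1,\Delta B_2)\\
&=\Gamma(\Delta,B_2)-t\big[\Gamma(\Delta B_1,B_2)-\Gamma(\Delta B_2,B_1)\big].
\end{aligned}$$
Both terms are linear combinations of the entries of $A\Delta=A\theta$. By Cauchy–Schwarz,
$$H(\theta^*B_1,\theta^*B_1)\le|A\theta|\,\|B_2\|\,(1+\|B_1\|)\le8K\|\Delta\|\,|A\theta|.\tag{4}$$

*Change of variables.* Let $\mathcal G$ be the event $|z|\le KL$, which fails with probability at most $2e^{-L}$. The map $T$ changes only $x$, and its Jacobian is at least $(1-\|B\|)^d\ge2/3$. On $\mathcal G$ we have $|s|\le3K^2L$ along the segment from $z$ to $Tz$. The log-density therefore changes by at most $3K^3L^2\|B\|\le1$. Hence for every $g\ge0$,
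$$\mathbb E[1_{\mathcal G}\,g(\omega,Tz)]\le6\,\mathbb E[g(\omega,z)].\tag{5}$$

*Total curvature.* Since $WR=I$, the divergence in $x$ of $R\nabla h_\tau(\theta^*z)$ is $\operatorname{tr}\nabla^2h_\tau(\theta^*z)$. Integrating by parts and using $\mathbb E|z|\le K$,
$$\mathbb E\operatorname{tr}\nabla^2h_\tau(\theta^*z)\le K\,\mathbb E|s|\le2K^3.\tag{6}$$

*Combining the bounds.* The derivative of $\nabla h_\tau(\theta^*Tz)$ in $t$ is $\nabla^2h_\tau(\theta^*Tz)\,\theta^*B_1Tz$. A positive semidefinite matrix $Q$ satisfies $|Qv|^2\le(\operatorname{tr}Q)(v\cdot Qv)$. So Eq. 5, Cauchy–Schwarz and Eq. 6 give
$$\begin{aligned}
\mathbb E\big[1_{\mathcal G}\,|\nabla h_\tau(\theta z)-\nabla h_\tau(\theta^*z)|\big]
&\le6\int_0^1\mathbb E\big|\nabla^2h_\tau(\theta^*z)\,\theta^*B_1z\big|\,dt\\
&\le6\int_0^1\sqrt{2K^3H_\tau(\theta^*B_1,\theta^*B_1)}\,dt .
\end{aligned}$$
Let $\tau\to0$. By (R3), the limit on the left is at least $\Pr(\mathcal G,\ y_\theta\ne y_{\theta^*})/K$. By Eq. 4, the limit on the right is at most $24K^2\sqrt{\|\Delta\|\,|A\theta|}$. $\square$

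### 2.2 Prediction from Finite and Noisy Data

We need two elementary estimates. First, $\sum_V\|\theta V\|^2\le d\|\theta\|^2$, where the sum is over the basis of $\mathcal V$. Summing the squares of the entries in Eq. 2 therefore gives
$$\|A\|_{op}\le3\sqrt d\,\|\Gamma\|_{op},\qquad\|\hat A-A\|_{op}\le3\sqrt d\,\|\hat\Gamma-\Gamma\|.\tag{7}$$
Second, the bilinear form that one clean example contributes to $\hat\Gamma$ has Frobenius norm at most
$$G=2\sqrt d\,|z|+K(1+|z|)|z|^2,\qquad\text{where}\quad(\mathbb EG^2)^{1/2}\le35\sqrt d\,K^4.\tag{8}$$
The last bound uses $\mathbb E|z|^k\le k!\,K^k$, which follows from (R1).

We say that the data has *noise level* $\eta$ if the examples are drawn independently from a distribution within total variation distance $\eta$ of the clean one. This includes arbitrary errors in a fraction $\eta$ of the labels, so the data need not be separable.

**Theorem 2.3.** *Consider a $K$-regular problem and $M\ge3$ examples with noise level $\eta$, and let $L=\ln M$. Suppose the learner is given a ball of radius $r\le1/(6dK^4L^2)$ that contains $\theta^*$. Form $\hat\Gamma$ after replacing by zero each term of norm above $4\sqrt dK^4L^3$, and let $\hat\theta$ minimize $|\hat A\theta|$ over the ball. With probability at least $9/10$,*
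$$\mathrm{err}(\hat\theta)\le\frac2M+CK^5\sqrt{d\,r\,\big(\eta L^3+M^{-1/2}\big)}.$$

*Proof.* Let $b=4\sqrt dK^4L^3$. We have $G\le b$ when $|z|\le KL$, and this event fails with probability at most $2/M$. By Eq. 8 and Cauchy–Schwarz, truncation changes the clean mean by at most $50\sqrt dK^4/\sqrt M$.

Noise changes the mean of a truncated term by at most $2\eta b$, and its second moment by at most $\eta b^2$. Chebyshev's inequality now gives, with probability at least $9/10$,
$$\|\hat\Gamma-\Gamma\|\le C\sqrt d\,K^4\big(M^{-1/2}+\eta L^3+L^3\sqrt{\eta/M}\big).$$
The last term is at most $\eta L^3+L^3/M$, so it is absorbed by the other two.

Since $A\theta^*=0$, we have $|\hat A\hat\theta|\le|\hat A\theta^*|\le\|\hat A-A\|_{op}$. Since $\|\hat\theta\|\le2$, it follows that $|A\hat\theta|\le3\|\hat A-A\|_{op}$. Apply Eq. 7 and Proposition 2.2, with $\|\hat\theta-\theta^*\|\le2r$. $\square$

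The theorem requires no margin and no identifiability. The kernel of $A$ may be large, in which case $\hat\theta$ need not converge to $\theta^*$.

### 2.3 Recovery of True Parameters

We now dispense with the ball and compare the method with the best possible estimator. Call $\theta^*$ *$(\epsilon,N)$-estimable* if some procedure has the following property. Given $N$ clean examples labeled by any unit matrix $\theta$ within $3\epsilon$ of $\theta^*$, it returns a matrix within $\epsilon$ of $\theta$ with probability at least $3/4$. The procedure may know the input distribution and use unlimited computation.

The objective $|\hat A\theta|$ does not distinguish $\theta$ from $-\theta$. We fix the sign with the statistic $\hat\chi(\theta)=\sum_V\hat\Gamma(\theta V,V)$.

**Theorem 2.4.** *Consider a $K$-regular problem in which $\theta^*$ is $(\epsilon,N)$-estimable, with $\epsilon\le1/(9dK^4\ln^2(8N))$. Take $M\ge Cd^3K^{20}\epsilon^2N^4$ clean examples. Let $\hat\theta$ minimize $|\hat A\theta|$ over the unit sphere, with the sign chosen so that $\hat\chi(\hat\theta)\ge0$. With probability at least $9/10$,*
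$$\|\hat\theta-\theta^*\|\le\epsilon\qquad\text{and}\qquad\mathrm{err}(\hat\theta)\le1/N.$$

*Proof.* Take $\Delta\perp\theta^*$ with $\|\Delta\|=3\epsilon$. The normalization of $\theta^*+\Delta$ is at a distance in $(2\epsilon,3\epsilon]$ from $\theta^*$. By estimability, the laws of $N$ examples under these two matrices differ by at least $1/2$ in total variation. Hence $\mathrm{err}(\theta^*+\Delta)\ge1/(2N)$.

Proposition 2.2 with $L=\ln(8N)$ now gives $24K^3\sqrt{3\epsilon|A\Delta|}\ge1/(4N)$. By homogeneity,
$$|A\Delta|\ge\lambda\|\Delta\|\quad\text{for all }\Delta\perp\theta^*,\qquad\text{where }\lambda=(288K^3\epsilon N)^{-2}.\tag{9}$$

By Eq. 8, Chebyshev's inequality and the choice of $M$, we have $\|\hat\Gamma-\Gamma\|\le\lambda\epsilon/(9d)$ with probability at least $9/10$. Then $\|\hat A-A\|_{op}\le\lambda\epsilon/3$, and so $|A\hat\theta|\le2\lambda\epsilon/3$. By Eq. 9, the part of $\hat\theta$ orthogonal to $\theta^*$ has norm at most $2\epsilon/3$. Thus one of $\pm\hat\theta$, call it $\theta$, is within $\epsilon$ of $\theta^*$. Proposition 2.2 gives $\mathrm{err}(\theta)\le1/(4N)+1/(12N)$.

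It remains to show that $\hat\chi(\theta)>0$. Let $\chi(\Phi)=\sum_VH(\Phi V,\theta^*V)$ be the population version of $\hat\chi$. Since $WW^\top\succeq K^{-2}I$, we have $\chi(\theta^*)\ge K^{-2}\operatorname{tr}H$. By Cauchy–Schwarz, $|\chi(\theta-\theta^*)|\le d\epsilon\operatorname{tr}H$. Finally, Eqs. 7 and 9 and Lemma 2.1 give $0<\lambda\le3\sqrt d\operatorname{tr}H$, so
$$|\hat\chi(\theta)-\chi(\theta)|\le d^{3/2}\|\hat\Gamma-\Gamma\|\le d\epsilon\operatorname{tr}H .$$
Since $2d\epsilon<K^{-2}$, the sign is correct. $\square$

## 3 Hardness of Learning from Less Data

The envelope method ignores the label set, so one might hope that an efficient learner could do better by examining it. We show that in general it cannot. The use of cryptography to separate efficient from unrestricted sample complexity goes back to [4, 10]. Here it serves only to hide the losing label.

We assume that injective one-way functions secure against polynomial-size circuits exist, and let $n$ be the security parameter. The Goldreich–Levin theorem [6] then gives a *commitment scheme*. This is a polynomial-time injective map from a message and a random string, such that the images of any two messages of equal length are indistinguishable by polynomial-size circuits. For a single bit $b$ and a one-way function $F$, the commitment is $(F(w),\rho,\langle w,\rho\rangle\oplus b)$.

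**Theorem 3.1.** *Under this assumption, let $M$, $N$, $1/r$ and $1/\epsilon$ be bounded by polynomials in $n$, and fix a learner that runs in time polynomial in $n$. For all large $n$, each statement below holds for some problem with $m=6$, $d=7$, standard Gaussian $x$, and label sets recognizable in polynomial time. The problem is $K$-regular for an absolute constant $K$.*

*(a) Let $\eta+M^{-1/2}\le r\le c$. Give the learner $M$ examples with noise level $\eta$ and a ball of radius $r$ containing $\theta^*$. With probability at least $1/3$, its error is at least $c\sqrt{r(\eta+M^{-1/2})}$. This holds even if it outputs an arbitrary circuit that scores $(\omega,x,y)$.*

*(b) Let $\epsilon\le c$, $N\ge C/\epsilon$ and $M\le c\epsilon^2N^4$. Then $\theta^*$ is $(\epsilon,N)$-estimable, but from $M$ clean examples the learner misses it by more than $\epsilon$ with probability at least $1/3$.*

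*Proof.* We first hide the losing label. We then build problems in which changing a weight by $t$ changes a fraction of order $t\gamma$ of the labels, but changes the law of the winner by only $t\gamma^2$.

*Step 1: hiding the loser.* A *menu* is a pair of entries in random order. Each entry is a feature vector or a blank, and they are not both blank. The context consists of commitments to the two entries. A label is an opening of a non-blank entry, that is, its position, message and random string. The features of the label are that entry.

Fix all menus, inputs and winners in a training set. Replace the unopened commitments, one at a time, by commitments to a blank. No polynomial-size circuit notices a replacement, since the fixed data, to the precision it reads, can be built into the circuit. The final training set can be generated from the pairs $(x,\psi)$ alone. Thus, up to a negligible term, a circuit distinguishes two training distributions with advantage at most the total variation distance between their sequences of pairs $(x,\psi)$.

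*Step 2: the problems.* Let $x=(x_1,x')$ be standard Gaussian in $\mathbb R\times\mathbb R^5$, independent of the menu, and let $z=(x,1)$. For $0\le t\le1$, let $\theta^t$ be the normalization of $[\,I_6\ \ te_1\,]$. Its potentials are proportional to $(x_1+t,x')$.

Fix a Lipschitz density $p_a$ supported in $[-1,1]^6$, and an even Lipschitz density $p_v$ supported in $\{v\in\mathbb R^5:1\le|v|\le2\}$. For a parameter $\gamma\in(0,1]$, the menu is equally likely to be of either of two kinds:

- a blank and a uniform point of $[-3,3]^6$;
- the points $a\pm\delta$ with $\delta=(\gamma\sigma,v)$, where $a\sim p_a$, $v\sim p_v$ and the uniform sign $\sigma$ are independent.

Entries are divided by 8 and rounded to $n$ bits per coordinate. The resulting problems are $K$-regular for an absolute $K$. For all the weights used below, rounding changes the winner with probability $2^{-\Omega(n)}$. We therefore compute with the original entries.

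*Step 3: the law of the winner barely changes.* Write $\psi=(\psi_1,\psi')$ and $w=x_1+t$. For fixed $\psi'$ and $x'$, let $k(\alpha,b)$ be the integral of $p_a(\alpha,\psi'-v)\,p_v(v)$ over the hyperplane $v\cdot x'=b|x'|$. The integrand is Lipschitz and vanishes for $|v|>2$, so $k$ is $C$-Lipschitz in $(\alpha,b)$.

Since $\delta$ and $-\delta$ have the same law, the density of the winner given $x$ is
$$f_t(\psi\mid x)=\frac1{2\cdot6^6}+\frac12\sum_{\sigma=\pm1}\int_{-\gamma\sigma w/|x'|}^\infty k(\psi_1-\gamma\sigma,b)\,db$$
on $[-3,3]^6$, and zero elsewhere. In the derivative, the two signs nearly cancel:
$$|\partial_tf_t|=\frac\gamma{2|x'|}\left|k\Big(\psi_1-\gamma,-\frac{\gamma w}{|x'|}\Big)-k\Big(\psi_1+\gamma,\frac{\gamma w}{|x'|}\Big)\right|\le C\gamma^2\Big(\frac1{|x'|}+\frac{|w|}{|x'|^2}\Big).$$
The density is bounded below on the box, and $\mathbb E|x'|^{-4}$ is finite in five dimensions. So the $\chi^2$ divergence between the laws of $(x,\psi)$ under $\theta^t$ and $\theta^0$ is at most $Ct^2\gamma^4$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, for $M$ independent pairs,
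$$\mathrm{TV}\le Ct\gamma^2\sqrt M.\tag{10}$$

*Step 4: the labels change more.* We claim that for unit matrices $\theta,\theta'$ within a small absolute distance of $\theta^0$,
$$\Pr(y_\theta\ne y_{\theta'})\ge c\gamma\|\theta-\theta'\|.\tag{11}$$

Fix a menu of the second kind, and let $\nu=\theta^\top\delta$ and $\nu'=\theta'^\top\delta$. Write $\nu'=\kappa\nu+\ell$, where the $x$-parts of $\ell$ and $\nu$ are orthogonal. Then $\kappa\in[1/2,2]$, and the Gaussians $\nu\cdot z$ and $\ell\cdot z$ are independent. The first has bounded mean and variance of order one. The second has absolute value at least $c|\ell|$ with probability at least $1/2$. The labels differ when $\nu\cdot z$ lies between $0$ and $-\ell\cdot z/\kappa$. This has probability at least $c|\ell|$, and hence at least $c|\nu\wedge\nu'|$.

Let $\Delta$ be the part of $\theta'$ orthogonal to $\theta$, so that $\|\Delta\|\ge\|\theta-\theta'\|/2$. Let $\theta_1$ be the first row of $\theta$, and let $\bar\theta v$ be the combination of its other five rows with coefficients $v$. Define $\Delta_1$ and $\bar\Delta v$ likewise. For $\sigma=1$,
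$$\nu\wedge\nu'=\underbrace{\bar\theta v\wedge\bar\Delta v}_{Q_2(v)}+\gamma\,\underbrace{(\theta_1\wedge\bar\Delta v+\bar\theta v\wedge\Delta_1)}_{Q_1(v)}+\gamma^2\,\theta_1\wedge\Delta_1 .$$
All norms on polynomials of degree at most two are equivalent, so $\mathbb E_v|\nu\wedge\nu'|\ge c\gamma(\|Q_2\|+\|Q_1\|)$.

If $Q_2=0$, then $\bar\Delta=\mu\bar\theta$ for a scalar $\mu$, because $\bar\theta$ is injective. In that case $Q_1=\bar\theta v\wedge(\Delta_1-\mu\theta_1)$. If this also vanishes, then $\Delta=\mu\theta$, and so $\Delta=0$. Compactness over $\theta$ and unit $\Delta\perp\theta$ gives $\|Q_2\|+\|Q_1\|\ge c\|\Delta\|$. This proves Eq. 11.

*Step 5: part (a).* Let $\beta=\max(\eta,M^{-1/2})$ and $\gamma^2=c_1\beta/r$, for a small constant $c_1$. The true matrix is $\theta^0$ or $\theta^r$. Both lie in the ball of radius $r$ about $\theta^0$.

If $\beta=M^{-1/2}$, use clean data. Eq. 10 then gives $\mathrm{TV}\le1/10$. If $\beta=\eta$, Eq. 10 for one example couples the two laws of $(x,\psi)$ so that they differ with probability at most $\eta$. Whenever they differ, replace the example from $\theta^r$ by one built from the coupled pair and a blank. This has noise level $\eta$ and makes the two laws equal. In both cases, Step 1 bounds the advantage of any polynomial-size circuit by $1/10+o(1)$.

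Let $D=\Pr(y_{\theta^0}\ne y_{\theta^r})$. By Eq. 11, $D\ge c\sqrt{r\beta}$, which is at least inverse polynomial in $n$. The clean inputs have the same law in both problems, so the two errors of any predictor sum to at least $D$.

Suppose the learner had error at most $D/3$ with probability at least $2/3$ in both problems. A test can estimate the error of its output against $\theta^0$ to within $D/12$. For this it uses polynomially many independent examples of its own, for which it holds all openings, and these can be built into the circuit. Comparing the estimate with $D/2$ has advantage $1/3-o(1)$, a contradiction.

*Step 6: part (b).* Let $\gamma=C_1/(\epsilon N)\le1$, for a large constant $C_1$. The true matrix is $\theta^0$ or $\theta^{6\epsilon}$, and these are more than $2\epsilon$ apart. For $M\le c\epsilon^2N^4$, Eq. 10 gives $\mathrm{TV}\le1/10$. By Step 1, the learner cannot be within $\epsilon$ with probability $2/3$ in both problems.

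To prove estimability we use a theorem of Calafiore and Campi [3]. Consider a convex program in $J$ variables with $N$ i.i.d. convex constraints, which has a unique solution for every set of constraints. The expected probability that its solution violates a fresh constraint is at most $(J+1)/(N+1)$.

Let $\theta$ label the data. Project $\theta^0$ onto the convex cone of matrices under which every training label is optimal. The cone contains $\theta$, so the projection is no farther from $\theta^0$ than $\theta$ is. Since $J=42$, its error is at most $172/N$ with probability at least $3/4$. By Eq. 11, its normalization is then within $C/(\gamma N)\le\epsilon$ of $\theta$. $\square$

For learners that use only $z$, $s$ and $\psi$, as the envelope method does, Step 1 is unnecessary and both bounds are unconditional.

The next result shows that two of our hypotheses are needed.

**Proposition 3.2.** *Under the same assumption, fix a polynomial-time learner with clean data and let $n$ be large.*

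*(a) There is a problem satisfying (R1) and (R3) with constant $K$, and $(\epsilon,C/\epsilon)$-estimable for all small $\epsilon$, on which the learner misses $\theta^*$ by a constant with probability at least $1/3$.*

*(b) There is an $O(n)$-regular problem on which the learner, given no ball, has error at least $1/6$ with probability at least $1/3$.*

*Proof.* Use the menus of Step 1, with entries divided by 4, and let $z=(x,1)$ for a standard Gaussian scalar $x$. Each part uses two problems, indexed by a sign.

(a) Let the potentials be proportional to $(x,1,\pm1)$. Let the entries be $(0,\pm a+\xi,0)$ and $(1,0,a)$, where $a$ and $\xi$ are independent and uniform on $\{-1,0,1\}$. The second entry wins exactly when $x>\xi$. The law of $(x,\psi)$ does not depend on the sign, so by Step 1 the learner cannot find the sign.

For estimability, repeat Step 4. A quadratic form that vanishes at all nine values of $\delta$ vanishes identically. The two coordinates of $\theta^\top\delta$ are independent linear forms in $\delta$, so $\theta^\top\delta\wedge\Delta^\top\delta\equiv0$ forces $\Delta$ to be a multiple of $\theta$. Thus Eq. 11 holds near $\theta^*$ with $\gamma=1$, and the estimator of Step 6, centered there, applies.

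(b) Let $m=1$, with potential proportional to $x/n\pm1$. Let the entries be $a$ and $a\mp1$, with $a$ uniform on $\{1,2\}$. The entry $a$ wins unless $|x|\ge n$, so the two training distributions are indistinguishable.

The menu $\{1,2\}$ has probability $1/2$ in both problems, with opposite winners. A predictor with error below $1/6$ chooses correctly on this menu with probability at least $2/3-o(1)$. Testing it on this menu would reveal the sign. $\square$

## 4 Discussion

For regular problems, at the accuracies covered by Theorem 2.4, inference can always be replaced by polynomially more data. The cost is quadratic for well-conditioned problems, where $N$ is of order $1/\epsilon$, and it approaches a fourth power as $N$ grows at a given accuracy. The same mechanism turns a noise level $\eta$ into an error of order $\sqrt\eta$.

The results have limits. We have not optimized the powers of $d$ and $K$. The hard label sets are artificial, and a particular family of models may allow faster rates. The lower bound for noise corrupts whole examples, so noise in the labels alone may be less harmful. The function $s$ must be known, although an approximation with root mean square error $\xi$ changes $\Gamma$ by at most $5K^2\xi$. Such an approximation could be fitted to unlabeled inputs [7].

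Finally, (R2) excludes the Ising model of [12], whose edge potentials do not depend on the input. Proposition 3.2 shows that no theorem for all label sets can drop this condition. It does not settle the case of Ising models with independent Gaussian fields and arbitrarily strong couplings, when the learner may output any scoring circuit.

## References

[1] R. Allen and J. Rehbeck. Identification with additively separable heterogeneity. *Econometrica*, 87(3), 2019.

[2] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. In *NeurIPS*, 2020.

[3] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102, 2005.

[4] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3), 1999.

[5] P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

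[6] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[7] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

[8] D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.

[9] R. Samdani and D. Roth. Efficient decomposed learning for structured prediction. In *ICML*, 2012.

[10] S. Shalev-Shwartz, O. Shamir, and E. Tromer. Using more data to speed-up training time. In *AISTATS*, 2012.

[11] X. Shi, M. Shum, and W. Song. Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. *Econometrica*, 86(2), 2018.

[12] D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

[13] T. Stoker. Consistent estimation of scaled coefficients. *Econometrica*, 54(6), 1986.

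[14] B. Wan and M. Liu. A solver-free training method for predict-then-optimize. arXiv:2606.19587, 2026.
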